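\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\Gamma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\phi}{\varphi}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Existence and Uniqueness\\ for a Network Model of Urban Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Festa and Marzufero model the workers and the firms of a city by a Mean-Field Game system on a network, coupled at each time with an Optimal Transport problem. We give a short proof of their existence and uniqueness theorem which relies only on textbook results. A change of unknown moves the Kirchhoff coefficients into the Hamiltonians and makes the diffusion self-adjoint. After this, only linear equations have to be solved, and the fixed point is found in a ball of $L^2$. The proof also shows that the strictness required in the monotonicity condition can be dropped.
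\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 49N80; 35R02; 49Q22; 91A16.

\section{Introduction}
Where people live and where firms settle depends on rents, wages and commuting costs, and rents and wages depend in turn on these choices. Barilla, Carlier and Lasry \cite{BCL} described this feedback by a two population Mean-Field Game (MFG) in which wages and net revenues are given by the Kantorovich potentials of an Optimal Transport problem. They worked on the torus, with a rent common to both populations, and used a variational method.

Camilli, Festa and Marzufero \cite{CFM} posed the model on a network and allowed different rents. Their main result \cite[Theorem 3.1]{CFM} states that a solution exists, and that it is unique under a monotonicity condition. Their proof, the only one we know of, applies Schauder's theorem to flows of measures which are H\"older continuous in time and uniformly bounded from below. It relies on the well-posedness, regularity and stability theory of Achdou, Dao, Ley and Tchou \cite{ADLT} for Hamilton-Jacobi and Fokker-Planck equations with general Kirchhoff conditions. It also uses a Wasserstein estimate from \cite{CM} and the stability theorem for optimal transport.

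Here we prove the theorem without these results, by means of three observations. First, after division of the density by a suitable weight, the system keeps its form but its diffusion becomes self-adjoint. One eigenfunction formula then supplies the regularity, the compactness and the a priori bound. Second, the Hamiltonian can be placed in the source term of the fixed-point map, so that no nonlinear Hamilton-Jacobi equation has to be solved separately. Third, if the iteration acts on this source term, the densities need no uniform lower bound. They only have to be positive almost everywhere, and a single test function shows that they are.

Several ingredients come from earlier work. The weight is essentially the one used to build test functions in \cite[Definition 1.7 and Remark 1.8]{ADLT}; what we add is to absorb its derivative in the Hamiltonian, in both equations at once. Uniqueness starts, as in \cite{CFM}, from the identity of Lasry and Lions \cite{LL} and the monotonicity of the potentials. The estimate on the logarithm of the density, and the use of convexity to identify the two drifts, are known for Euclidean MFG systems, see \cite{P,CP}. The uniqueness of the potential is proved as in \cite[Proposition 7.18]{S} and \cite{CFM}, and its continuity follows by the usual compactness argument.

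Section \ref{sec:model} recalls the system. Section \ref{sec:main} contains the theorem, the change of unknown and the proof, and Section \ref{sec:concl} some final comments. Three auxiliary propositions are proved in Appendix \ref{app}.

\section{The Two Population System on a Network}\label{sec:model}
Let $\G$ be a connected network with finitely many edges $\G_\alpha$, $\alpha\in\cA$. These are segments parametrized by arc length, and they meet only at the vertices $\nu_j$. We write $\cA_j=\{\alpha:\nu_j\in\G_\alpha\}$, and set $n_{j\alpha}=1$ if $\G_\alpha$ ends at $\nu_j$ and $n_{j\alpha}=-1$ if it starts there. The network carries the geodesic distance and the length measure $dx$, normalized to have mass one. The derivative $\partial$ is taken edge by edge. We denote by $\cM$ the compact metrizable space of probability measures on $\G$ with the weak topology, identify a density with its measure, and set $Q=(0,T)\times\G$.

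\medskip\noindent\textbf{The Labour Market.}
Let $c$ be a continuous commuting cost. For $m=(m_1,m_2)\in\cM^2$, let $\cC(m)$ be the infimum of $\int c\,d\pi$ over the probability measures $\pi$ on $\G\times\G$ with marginals $m_1,m_2$. A function $\theta_1:\G\to\R$ is \emph{$c$-concave} if $\theta_1(x)=\inf_y\{c(x,y)-\psi(y)\}$ for some $\psi$, and its \emph{$c$-transform} is $\theta_1^c(y)=\inf_x\{c(x,y)-\theta_1(x)\}$. Set
\begin{gather*}
\cP=\Big\{\theta=(\theta_1,\theta_2):\ \theta_1\text{ is $c$-concave},\ \theta_2=\theta_1^c,\ \int_\G\theta_1\,dx=0\Big\},\\
J(\theta,m)=\int_\G\theta_1\,dm_1+\int_\G\theta_2\,dm_2 .
\end{gather*}
Kantorovich duality for continuous costs on compact metric spaces \cite[Chapter 1]{S} states that an optimal $\pi$ exists and that
\begin{equation}\label{dual}
\cC(m)=\max_{\theta\in\cP}J(\theta,m).
\end{equation}

\noindent\textbf{The Mean-Field Game-Optimal Transport System.}
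Workers ($\iota=1$) and firms ($\iota=2$) have Hamiltonians $H^\iota$, rents $R^\iota$, viscosities $\mu^\iota$ equal to a constant $\mu^\iota_\alpha>0$ on each edge, and Kirchhoff coefficients $\gamma^\iota_{j\alpha}>0$. The (MFGOT) system of \cite{CFM} is the following.
\begin{enumerate}
\item[$(i)$] \emph{Equations on the edges:}
\begin{align*}
&-\partial_t\phi_\iota-\mu^\iota\partial^2\phi_\iota+H^\iota(x,\partial\phi_\iota)=R^\iota[m(t)]+\theta_\iota,\\
&\partial_tm_\iota-\mu^\iota\partial^2m_\iota-\partial\big(m_\iota\,\partial_pH^\iota(x,\partial\phi_\iota)\big)=0.
\end{align*}
\item[$(ii)$] \emph{Transition conditions:} at each $\nu_j$, the values of $\phi_\iota|_{\G_\alpha}$ and $m_\iota|_{\G_\alpha}/\gamma^\iota_{j\alpha}$ do not depend on $\alpha\in\cA_j$, and
\[
\sum_{\alpha\in\cA_j}n_{j\alpha}\gamma^\iota_{j\alpha}\mu^\iota_\alpha\,\partial\phi_\iota|_{\G_\alpha}=0,\qquad
\sum_{\alpha\in\cA_j}n_{j\alpha}\big(\mu^\iota\partial m_\iota+m_\iota\partial_pH^\iota(\cdot,\partial\phi_\iota)\big)\big|_{\G_\alpha}=0.
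\]
\item[$(iii)$] \emph{Initial-terminal conditions:} $m_\iota(0)=m_0^\iota$ and $\phi_\iota(T)=0$.
\item[$(iv)$] \emph{Optimal Transport problem:} $\theta(t)$ is a maximizer in \eqref{dual} for $m(t)$.
\end{enumerate}

\section{Existence and Uniqueness}\label{sec:main}
Let $H^k(\G)$ be the space of continuous functions on $\G$ which are $H^k$ on each edge, and let $V=H^1(\G)$. Let $W^\iota$ be the space of functions $w$ which are $H^1$ on each edge and such that, for each $j$, $w|_{\G_\alpha}(\nu_j)/\gamma^\iota_{j\alpha}$ does not depend on $\alpha\in\cA_j$. For $\iota=1,2$ we assume:
\begin{enumerate}
\item[(H1)] $m_0^\iota\in L^2(\G)\cap\cM$ and $\log m_0^\iota\in L^1(\G)$;
\item[(H2)] on each edge, $H^\iota$ is given by a function in $C^1(\G_\alpha\times\R)$ which is convex in $p$, and $\partial_pH^\iota$ is bounded;
\item[(H3)] $c\in C^1(\G\times\G)$, that is, $c$ is continuous, and $C^1$ on each $\G_\alpha\times\G_\beta$;
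\item[(H4)] $R^\iota:\cM^2\to L^2(\G)$ is continuous, and hence bounded.
\end{enumerate}

\begin{remark}
The hypotheses of \cite{CFM} imply (H1)--(H4). There $m_0^\iota\ge\delta>0$, so that $\log\delta\le\log m_0^\iota\le m_0^\iota$. The Hamiltonians satisfy (H2) and two further bounds, and the cost satisfies (H3). The rents are bounded, and Lipschitz from the Wasserstein distance to the uniform norm.
\end{remark}

The notion of solution is that of \cite[Definition 3.1]{CFM}.

\begin{definition}\label{def}
Two triples $(\phi_\iota,m_\iota,\theta_\iota)$, $\iota=1,2$, solve (MFGOT) if:
\begin{enumerate}
\item[(i)] $\phi_\iota\in L^2(0,T;H^2(\G))\cap C([0,T];V)$, $\partial_t\phi_\iota\in L^2(Q)$, $\phi_\iota(T)=0$ and, for all $w\in W^\iota$ and a.e.\ $t$,
\[
\int_\G\big[-\partial_t\phi_\iota\,w+\mu^\iota\partial\phi_\iota\,\partial w+H^\iota(x,\partial\phi_\iota)w\big]dx=\int_\G\big(R^\iota[m(t)]+\theta_\iota\big)w\,dx;
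\]
\item[(ii)] $m_\iota\in L^2(0,T;W^\iota)\cap C([0,T];L^2(\G)\cap\cM)$, $\partial_tm_\iota\in L^2(0,T;V')$, $m_\iota(0)=m^\iota_0$ and, for all $v\in V$ and a.e.\ $t$,
\[
\langle\partial_tm_\iota,v\rangle+\int_\G\big[\mu^\iota\partial m_\iota+m_\iota\,\partial_pH^\iota(x,\partial\phi_\iota)\big]\partial v\,dx=0;
\]
\item[(iii)] for every $t\in[0,T]$, $\theta(t)\in\cP$ and $J(\theta(t),m(t))=\cC(m(t))$.
\end{enumerate}
\end{definition}

\begin{theo}\label{main}
Under {\rm(H1)--(H4)}, the system {\rm(MFGOT)} has a solution. It has only one if
\begin{equation}\label{mono}
\sum_{\iota=1}^2\int_\G\big(R^\iota[m]-R^\iota[\bar m]\big)(m_\iota-\bar m_\iota)\,dx\ge0\qquad\text{for all }m,\bar m\in(L^2(\G)\cap\cM)^2 .
\end{equation}
\end{theo}

In \cite{CFM} it is also required that equality in \eqref{mono} imply $R^\iota[m]=R^\iota[\bar m]$. Thus Theorem \ref{main} contains \cite[Theorem 3.1]{CFM}.

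\begin{proof}
We omit the index $\iota$ in statements which concern each population separately.

\smallskip\noindent\emph{Change of unknown.}
Let $\omega>0$ be the function which is affine on each edge, with $\omega|_{\G_\alpha}(\nu_j)=\gamma_{j\alpha}$. Multiplication by $\omega$ is an isomorphism from $V$ onto $W$. Set
\[
u=\frac m\omega,\qquad K(x,p)=H(x,p)+\mu\,\frac{\partial\omega}{\omega}\,p,\qquad (v,z)=\int_\G vz\,\omega\,dx .
\]
Like $H$, the function $K$ satisfies (H2). We embed $L^2(\G)$ in $V'$ by means of $(\cdot,\cdot)$, so that $u$ represents the same functional $v\mapsto\int_\G mv\,dx$ as $m$ does in Definition \ref{def}. With $w=\omega v$, Leibniz's rule turns the equations in (i) and (ii) into the equivalent equations
\begin{align}
-(\partial_t\phi,v)+(\mu\partial\phi,\partial v)&=(f-K(\cdot,\partial\phi),v),&f&=R[m]+\theta,\label{HJ}\\
\langle\partial_tu,v\rangle+(\mu\partial u+bu,\partial v)&=0,&b&=\partial_pK(\cdot,\partial\phi),\label{FP}
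\end{align}
for all $v\in V$. Unknowns and test functions now lie in the same space $V$, and the principal part is symmetric.

We use three maps constructed in Appendix \ref{app}:
\begin{itemize}
\item $Sg$ solves \eqref{HJ} with a given $g\in L^2(Q)$ in place of $f-K(\cdot,\partial\phi)$, and vanishes at $t=T$ (Proposition \ref{heat});
\item $U(b)$ solves \eqref{FP} for a given bounded $b$, with initial value $m_0/\omega$ (Proposition \ref{fp});
\item $\Theta[m]$ is the unique maximizer in \eqref{dual} when $\supp m_1=\G$ (Proposition \ref{ot}).
\end{itemize}
Let $\|v\|^2=(v,v)$ and $\|g\|_\kappa^2=\int_0^Te^{2\kappa t}\|g(t)\|^2dt$. Choose $B,\mu_0>0$ such that $|\partial_pK|\le B$ and $\mu\ge\mu_0$ for both populations, and fix $\kappa=B^2/\mu_0$. Then Proposition \ref{heat} gives
\begin{equation}\label{half}
B\,\|\partial Sg\|_\kappa\le\tfrac12\|g\|_\kappa .
\end{equation}

\smallskip\noindent\emph{Existence.}
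Given $\phi\in L^2(0,T;V)^2$, define successively
\begin{equation}\label{chain}
\begin{gathered}
b_\iota=\partial_pK^\iota(\cdot,\partial\phi_\iota),\qquad m_\iota=\omega^\iota U^\iota(b_\iota),\qquad\theta(t)=\Theta[m(t)],\\
f_\iota(t)=R^\iota[m(t)]+\theta_\iota(t),\qquad N_\iota(\phi)=f_\iota-K^\iota(\cdot,\partial\phi_\iota).
\end{gathered}
\end{equation}
This makes sense because, by Proposition \ref{fp}, $m_\iota(t)$ is an a.e.\ positive probability density for every $t$. Since $R$ and $\Theta$ are continuous and bounded, $f_\iota$ belongs to $C([0,T];L^2(\G))$ and is bounded there independently of $\phi$.

The map $N:L^2(0,T;V)^2\to L^2(Q)^2$ is continuous. Indeed, let $\phi^n\to\phi$. Then $b^n\to b$ in measure, as $\partial_pK$ is continuous in $p$. By Proposition \ref{fp}, $m^n(t)\to m(t)$ in $L^2(\G)^2$ for every $t$, so $f^n\to f$ in $L^2(Q)^2$ by dominated convergence. The remaining term converges because $K$ is Lipschitz in $p$.

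Let $S$ act on pairs componentwise. Since $S$ is a compact linear operator, $N\circ S$ is a continuous map of $L^2(Q)^2$ into itself which sends bounded sets to relatively compact sets. From $|K(x,p)|\le|H(x,0)|+B|p|$ and \eqref{half} we get
\[
\|N_\iota(Sg)\|_\kappa\le M+\tfrac12\|g_\iota\|_\kappa ,
\]
with $M$ independent of $g$. Hence $N\circ S$ maps the ball $\{\max_\iota\|g_\iota\|_\kappa\le2M\}$ into itself. By Schauder's theorem \cite[Corollary 11.2]{GT}, a continuous map of a closed ball of a Banach space into itself, with relatively compact image, has a fixed point. Let $g=N(Sg)$, put $\phi=Sg$, and define $m,\theta$ by \eqref{chain}. Then \eqref{HJ}, \eqref{FP} and condition (iii) hold. Propositions \ref{heat} and \ref{fp} give the regularity and the initial and terminal values required in (i) and (ii).

\smallskip\noindent\emph{Uniqueness.}
Consider two solutions, and mark with a bar everything attached to the second. By Propositions \ref{fp} and \ref{ot}, $u=U(b)$, the densities are positive a.e., and $\theta(t)=\Theta[m(t)]$ for every $t$. The same holds with bars. For each population put $\chi=\phi-\bar\phi$ and
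\[
D=K(\cdot,\partial\bar\phi)-K(\cdot,\partial\phi)-b\,(\partial\bar\phi-\partial\phi),
\]
and define $\bar D$ by exchanging the two solutions. By convexity, $D,\bar D\ge0$. Test \eqref{FP} with $\chi$, and the difference of the two equations \eqref{HJ} with $u$. The diffusion terms cancel, and the product rule \eqref{prod} gives $\frac d{dt}(u,\chi)=-(D+f-\bar f,u)$. As $\chi(T)=0$,
\[
\int_\G\chi(0)\,m_0\,dx=\int_Q(D+f-\bar f)\,m\,dx\,dt .
\]
Exchanging the solutions changes the sign of the left-hand side. Adding the two identities and summing over $\iota$, we obtain
\begin{equation}\label{LL}
\sum_{\iota=1}^2\int_Q\big(D_\iota m_\iota+\bar D_\iota\bar m_\iota\big)\,dx\,dt+\sum_{\iota=1}^2\int_Q(f_\iota-\bar f_\iota)(m_\iota-\bar m_\iota)\,dx\,dt=0 .
\end{equation}
The second sum is nonnegative. For the rents this is \eqref{mono}, while at each time the potentials contribute
\[
\big[J(\theta,m)-J(\bar\theta,m)\big]+\big[J(\bar\theta,\bar m)-J(\theta,\bar m)\big],
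\]
and both brackets are nonnegative by maximality. Since $m_\iota>0$ a.e., \eqref{LL} forces $D_\iota=0$ a.e.

Now fix $(t,x)$ with $D=0$. The convex $C^1$ function $p\mapsto K(x,p)-bp$ is minimal at $\partial\phi$ and takes the same value at $\partial\bar\phi$. Its derivative therefore vanishes at $\partial\bar\phi$, which means that $\bar b=b$. Hence $u=U(b)=\bar u$ for both populations, so that $m(t)=\bar m(t)$, $\theta(t)=\bar\theta(t)$ and $f(t)=\bar f(t)$ for every $t$. Finally $\chi=Sh$ with $h=K(\cdot,\partial\bar\phi)-K(\cdot,\partial\phi)$, and \eqref{half} gives $\|h\|_\kappa\le B\|\partial\chi\|_\kappa\le\frac12\|h\|_\kappa$. Thus $h=0$ and $\phi=\bar\phi$.
\end{proof}

\begin{remark}
The argument avoids two steps of \cite{CFM} which need further justification. The first is the invariance of the constraint $m(t)\ge\delta_0$, where $\delta_0$ is taken from the bound on the initial data. That bound need not persist: for $m_0\equiv1$ it would force $m(t)\equiv1$, which is not in $W$ if the coefficients $\gamma_{j\alpha}$ differ at some vertex. The second is the passage from $R[m]=R[\bar m]$ to $m=\bar m$. This does not follow from the monotonicity hypothesis, which is satisfied by $R\equiv0$.
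\end{remark}

\section{Conclusions}\label{sec:concl}
In the (MFGOT) system, general Kirchhoff coefficients amount to a weight in the scalar product and a linear term in the Hamiltonian. Once this is noticed, the theorem of \cite{CFM} requires no parabolic theory specific to networks. The proof also separates the roles of the hypotheses. The convexity of the Hamiltonians is used only for uniqueness, and the labour market enters only as a bounded, continuous and monotone function of the densities.

\appendix
\section{Appendix}\label{app}

\subsection{Results for the Linear Equations}
We fix one population and keep the notation $\omega$, $(\cdot,\cdot)$, $\|\cdot\|$, $\mu_0$ and $\|\cdot\|_\kappa$, using the last also for scalar functions of $t$. We give $V$ the equivalent norm $\|v\|_V^2=\|v\|^2+(\mu\partial v,\partial v)$.

\begin{prop}\label{heat}
For each $g\in L^2(Q)$ there is a unique $\phi=Sg$ in $L^2(0,T;V)\cap H^1(0,T;L^2(\G))$ such that $\phi(T)=0$ and
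\[
-(\partial_t\phi,v)+(\mu\partial\phi,\partial v)=(g,v)\qquad\text{for all $v\in V$ and a.e.\ $t$}.
\]
It belongs to $C([0,T];V)\cap L^2(0,T;H^2(\G))$. The linear operator $S:L^2(Q)\to L^2(0,T;V)$ is compact, and $\|\partial Sg\|_\kappa\le(4\kappa\mu_0)^{-1/2}\|g\|_\kappa$ for every $\kappa>0$.
\end{prop}

\begin{proof}
The embedding $V\subset L^2(\G)$ is dense and compact. By the spectral theorem, $L^2(\G)$ has a basis $(e_k)$, orthonormal for $(\cdot,\cdot)$, with $e_k\in V$ and $(\mu\partial e_k,\partial v)=\lambda_k(e_k,v)$ for all $v\in V$, where $0\le\lambda_k\to\infty$. It is also an orthogonal basis of $V$, with $\|e_k\|_V^2=1+\lambda_k$. In this basis the problem reads $-\phi_k'+\lambda_k\phi_k=g_k$, $\phi_k(T)=0$, that is,
\[
e^{\kappa t}\phi_k(t)=\int_t^Te^{-(\lambda_k+\kappa)(s-t)}\,e^{\kappa s}g_k(s)\,ds .
\]
Young's convolution inequality, the Cauchy-Schwarz inequality and the differential equation give, in this order,
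\[
\|\phi_k\|_\kappa\le\frac{\|g_k\|_\kappa}{\lambda_k+\kappa},\qquad
\max_{[0,T]}\phi_k^2\le\frac{\|g_k\|^2_\kappa}{2(\lambda_k+\kappa)},\qquad
\|\phi_k'\|_\kappa\le2\|g_k\|_\kappa .
\]
Since $\sum\|g_k\|_\kappa^2=\|g\|_\kappa^2$, the series $\sum\phi_ke_k$ converges in $C([0,T];V)$ and in $H^1(0,T;L^2(\G))$, and its sum is the unique solution. The stated bound follows from $\mu_0\|\partial\phi\|_\kappa^2\le\sum\lambda_k\|\phi_k\|_\kappa^2$ and $(\lambda_k+\kappa)^2\ge4\kappa\lambda_k$.

Each map $g_k\mapsto\phi_k$ is an integral operator with bounded kernel, hence compact on $L^2(0,T)$. As $(1+\lambda_k)/(\lambda_k+\kappa)^2\to0$, the operator $S$ is the norm limit of its truncations to finitely many modes, so it is compact. Finally, test functions supported inside an edge show that $\partial(\mu\omega\,\partial\phi)=-\omega(g+\partial_t\phi)$ on that edge. Since $\mu\omega$ is affine and positive there, $\partial^2\phi\in L^2(Q)$.
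\end{proof}

We recall some classical facts on $\cY=\{u\in L^2(0,T;V):\partial_tu\in L^2(0,T;V')\}$, see \cite[Chapter XVIII]{DL} and \cite[Theorem 10.9]{B}. This space embeds continuously in $C([0,T];L^2(\G))$, it contains $C^1([0,T];V)$ as a dense subspace, and for $u,\chi\in\cY$ the function $(u,\chi)$ is absolutely continuous in time, with
\begin{equation}\label{prod}
\tfrac d{dt}(u,\chi)=\langle\partial_tu,\chi\rangle+\langle\partial_t\chi,u\rangle .
\end{equation}
Let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $V$, measurable in $t$, with $a(t;v,v)\ge\sigma\|v\|_V^2-C\|v\|^2$ for some $\sigma>0$. The theorem of J.-L.~Lions states that, for each $u_0\in L^2(\G)$, exactly one $u\in\cY$ satisfies $u(0)=u_0$ and $\langle\partial_tu,v\rangle+a(t;u,v)=0$ for all $v\in V$ and a.e.\ $t$.

We also need the chain rule: if $u\in\cY$ and $G\in C^1(\R)$ has a Lipschitz derivative, then
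\begin{equation}\label{cr}
\big(G(u(t))-G(u(0)),1\big)=\int_0^t\langle\partial_tu,G'(u)\rangle\,ds\qquad\text{for every }t\in[0,T].
\end{equation}
This is clear for $u\in C^1([0,T];V)$. It extends by density, because $u_n\to u$ in $\cY$ implies $G'(u_n)\rightharpoonup G'(u)$ weakly in $L^2(0,T;V)$.

\begin{prop}\label{fp}
Let $u_0=m_0/\omega$. For each measurable $b$ on $Q$ with $|b|\le B$ there is a unique $u=U(b)\in\cY$ such that $u(0)=u_0$ and
\[
\langle\partial_tu,v\rangle+(\mu\partial u+bu,\partial v)=0\qquad\text{for all $v\in V$ and a.e.\ $t$}.
\]
For every $t\in[0,T]$, $\omega u(t)$ is an a.e.\ positive probability density. If $|b_n|\le B$ and $b_n\to b$ in measure, then $U(b_n)\to U(b)$ in $C([0,T];L^2(\G))$.
\end{prop}

\begin{proof}
Since $(\mu\partial v+bv,\partial v)\ge\frac{\mu_0}2\|\partial v\|^2-\frac{B^2}{2\mu_0}\|v\|^2$, Lions' theorem gives existence and uniqueness. The choice $v=1$ shows that $\int_\G\omega u(t)\,dx=1$.

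For positivity, let $G_\varepsilon(s)=\log s$ for $s\ge\varepsilon$, continued by its tangent line for $s<\varepsilon$. Take $v=G_\varepsilon'(u)=1/\max(u,\varepsilon)$, and let $z=\partial u/u$ on $\{u>\varepsilon\}$ and $z=0$ elsewhere. By \eqref{cr},
\[
\big(G_\varepsilon(u(t)),1\big)=\big(G_\varepsilon(u_0),1\big)+\int_0^t(\mu z^2+bz,1)\,ds\ \ge\ (\log u_0,1)-\frac{B^2T}{4\mu_0}\int_\G\omega\,dx .
\]
The right-hand side is finite by (H1) and does not depend on $\varepsilon$. As $\varepsilon\downarrow0$, $G_\varepsilon(s)$ decreases to $\log s$ if $s>0$, and to $-\infty$ if $s\le0$. By monotone convergence, the set $\{u(t)\le0\}$ is negligible.

For continuity, let $y=U(b_n)-u$ and $r_n=(b_n-b)u$. By dominated convergence, $r_n\to0$ in $L^2(Q)$. Testing the difference of the two equations with $y$ gives
\[
\tfrac d{dt}\|y\|^2=-2(\mu\partial y+b_ny+r_n,\partial y)\le\frac{\|b_ny+r_n\|^2}{2\mu_0}\le\frac{B^2\|y\|^2+\|r_n\|^2}{\mu_0}.
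\]
Since $y(0)=0$, Gronwall's lemma concludes the proof.
\end{proof}

\subsection{A Result for the Optimal Transport Problem}

\begin{prop}\label{ot}
If $m\in\cM^2$ and $\supp m_1=\G$, then \eqref{dual} has a unique maximizer $\Theta[m]$. On the set of such $m$, the map $\Theta$ is bounded and continuous with values in $C(\G)^2$.
\end{prop}

\begin{proof}
Let $\theta\in\cP$, with $\theta_1=\inf_y\{c(\cdot,y)-\psi(y)\}$. Then $\psi\le\theta_2$ and $\theta_1(x)+\theta_2(y)\le c(x,y)$, so $\psi$ may be replaced by $\theta_2$. Hence $\cP$ is described by the relations
\[
\theta_1(x)=\inf_y\{c(x,y)-\theta_2(y)\},\qquad\theta_2(y)=\inf_x\{c(x,y)-\theta_1(x)\},\qquad\int_\G\theta_1\,dx=0,
\]
which pass to uniform limits. By (H3), $c$ is Lipschitz, and $\theta_1,\theta_2$ inherit its Lipschitz constant. The third relation then bounds $\theta_1$, and the second bounds $\theta_2$. By the Arzel\`a-Ascoli theorem, $\cP$ is compact in $C(\G)^2$.

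Let $\theta,\bar\theta$ be maximizers and let $\pi$ be an optimal plan. The continuous function $c(x,y)-\theta_1(x)-\theta_2(y)\ge0$ has zero $\pi$-integral, so it vanishes on $\supp\pi$, and likewise for $\bar\theta$. The first projection of $\supp\pi$ is compact and has full $m_1$-measure, so it is all of $\G$. Thus for each $x$ there is $y$ such that both $c(\cdot,y)-\theta_1$ and $c(\cdot,y)-\bar\theta_1$ are minimal at $x$. Almost every $x$ is an interior point of an edge at which $\theta_1$ and $\bar\theta_1$ are differentiable, and there
\[
\partial\theta_1(x)=\partial_xc(x,y)=\partial\bar\theta_1(x).
\]
The Lipschitz function $\theta_1-\bar\theta_1$ is therefore constant on the connected network $\G$. Its mean is zero, so $\theta=\bar\theta$.

Finally, let $m^n\to m$ within the set considered. Since $J$ is jointly continuous on $\cP\times\cM^2$, every cluster point of $\Theta[m^n]$ maximizes $J(\cdot,m)$, and so equals $\Theta[m]$. As $\cP$ is compact, $\Theta[m^n]\to\Theta[m]$.
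\end{proof}

\begin{thebibliography}{99}
\bibitem{ADLT} Y. Achdou, M.-K. Dao, O. Ley, N. Tchou, Finite horizon mean field games on networks, \emph{Calc. Var. Partial Differential Equations} 59 (2020), 157. Numbering as in arXiv:1903.02761.
\bibitem{BCL} C. Barilla, G. Carlier, J.-M. Lasry, A mean field game model for the evolution of cities, \emph{J. Dyn. Games} 8 (2021), 299--329.
\bibitem{B} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.
\bibitem{CFM} F. Camilli, A. Festa, L. Marzufero, A network model for urban planning, \emph{J. Optim. Theory Appl.} 209 (2026), 33; arXiv:2408.05140.
\bibitem{CM} F. Camilli, C. Marchi, A continuous dependence estimate for viscous Hamilton-Jacobi equations on networks with applications, arXiv:2303.04629.
\bibitem{CP} P. Cardaliaguet, A. Porretta, An introduction to mean field game theory, in \emph{Mean Field Games}, Lecture Notes in Math. 2281, Springer, 2020, 1--158.
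\bibitem{DL} R. Dautray, J.-L. Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, Vol. 5, Springer, 1992.
\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{P} A. Porretta, Weak solutions to Fokker-Planck equations and mean field games, \emph{Arch. Ration. Mech. Anal.} 216 (2015), 1--62.
\bibitem{S} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.
\end{thebibliography}

\end{document}
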